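# The exact minimax rate of optimal weights in parallel projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case value of optimal weights for consistent convex feasibility problems. The computable optimally weighted step is the projection onto the intersection of the supporting halfspaces. Suppose that its length is always at least $\sigma$ times the distance to the feasible set. Then $k$ steps reduce this distance by the factor $\rho^k$, where $\rho=\sqrt{1-\sigma^2}$. We prove that, when the dimension and the number of sets are unrestricted, this factor is exactly minimax optimal among all deterministic or randomized methods that use $k$ parallel rounds of projections. Weights chosen with knowledge of a solution do no better in the worst case. For affine sets, in contrast, the Chebyshev factor $1/T_k(1/\rho)$ is attainable. We also show that equal weights on $m$ sets satisfy the same guarantee as optimal weights with $\sigma/(12m)$ in place of $\sigma$, and that this loss has the right order in $m$.

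*Keywords:* convex feasibility problem, optimal weights, simultaneous projections, lower complexity bounds.
*2020 MSC:* Primary 90C25, 90C60; Secondary 65F10.

## 1. Introduction

The convex feasibility problem (CFP) asks for a common point of closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$. If the sets are given by linear equations or inequalities, it is called the linear feasibility problem (LFP). Simultaneous methods project onto all the sets in parallel and combine the displacements by means of weights, see [3, 6].

Nikazad and Abbasi [17] replaced the customary convex weights by those that minimize the distance to a solution. For linear equations they showed that these weights can be computed without the solution, and they left open what becomes of the idea for nonlinear sets. A computable substitute is to maximize the decrease that the projections certify. This amounts to projecting onto the intersection of the supporting halfspaces. The step belongs to the aggregation and surrogate methods of [9, 13], and was recently studied as the parallel polyhedral projection method [2].

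Both choices are greedy, and [17, Remark 2.5] shows that greedy weights can lose to convex weights within two steps. We therefore ask how much can be gained by memory, by planning ahead, or by knowing the solution.

One would expect a quadratic speed-up. With fixed convex weights, a simultaneous step is a gradient step for a smooth convex function, so it can be accelerated [4]. Methods that project onto intersections of cuts also have accelerated versions [7], with rates expressed through smoothness and growth constants.

We show that the rate of the optimal weights themselves cannot be accelerated. Consider the consistent problems on which the computable step always has length at least $\sigma$ times the distance to the feasible set, and put $\rho=\sqrt{1-\sigma^2}$.

* For general convex sets, with $m$ and $n$ unrestricted, the best error factor that can be guaranteed after $k$ rounds of projections is exactly $\rho^k$ (Theorem 3.5). The memoryless step attains it. Competing methods may be randomized and may project a different, arbitrary point onto each set.
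* Halving the error takes order $\sigma^{-2}$ rounds in the worst case as soon as $m\ge\sigma^{-2}$, if the dimension is unrestricted (Theorem 3.7).
* For affine sets, optimal weights with memory attain the factor $1/T_k(1/\rho)$, where $T_k$ is the Chebyshev polynomial (Theorem 4.1).
* Equal weights halve the error in $O(m^2\sigma^{-2})$ steps. There are linear inequalities for which every sequence of convex weights needs this many steps, up to a constant (Theorem 3.6 and Proposition 4.3).

The closest lower bounds concern other oracles. For gradient oracles, acceleration is impossible under a restricted secant inequality with an upper error bound [12], and under a quadratic upper bound [10]. A projection gives more information than a gradient, since it solves a whole optimization problem, and such oracles normally restore acceleration through smoothing. Accordingly, the tight bounds for proximal oracles in [19] are of accelerated type, as are the bounds for linear systems in [8].

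We use the random rotation technique of [16, 19]. The new ingredient is a family of sets whose exact projections reveal only one level of a nonsmooth function per round, although the optimally weighted step is long at every point.

The paper is organized as follows. Section 2 contains the algorithms and the model of computation. Section 3 treats general convex sets, and Section 4 treats the LFP.

## 2. Preliminaries and algorithms

Let $\mathcal C=(C_1,\dots,C_m)$ be a family of closed convex sets in $\mathbb R^n$ whose intersection $C$ is neither empty nor the whole space. Let $P_i$ be the projection onto $C_i$, and put
$$r_i(x)=P_i(x)-x,\quad d_i(x)=\|r_i(x)\|,\quad d(x)=\operatorname{dist}(x,C),\quad \Phi(x)=\Big(\sum_i d_i(x)^2\Big)^{1/2}.$$
The characterization of projections gives
$$C_i\subset H_i(x):=\{z:\langle r_i(x),z-x\rangle\ge d_i(x)^2\}. \tag{2.1}$$
Let $S(x)$ be the projection of $x$ onto $\bigcap_iH_i(x)$.

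A step with weights $w_i$ decreases the squared distance to $x^*\in C$ by
$$2\sum_iw_i\langle r_i(x),x^*-x\rangle-\Big\|\sum_iw_ir_i(x)\Big\|^2.$$
The weights of [17], for a single block, maximize this expression. Replacing the unknown inner products by their lower bounds (2.1) gives our first algorithm.

**Algorithm 2.1. Computable optimal weights**
**Initialization:** $x^0\in\mathbb R^n$ is arbitrary.
**Iterative Step:** Given $x^k$, compute
$$w^k\in\operatorname*{argmax}_{w\ge0}\Big\{2\sum_iw_id_i(x^k)^2-\Big\|\sum_iw_ir_i(x^k)\Big\|^2\Big\},\qquad x^{k+1}=x^k+\sum_iw_i^kr_i(x^k).$$

By quadratic programming duality, $x^{k+1}=S(x^k)$. If the weights are required to be equal, one obtains Pierra's extrapolated step $S_0$ [6, 18]. It projects $x\notin C$ onto the halfspace obtained by adding the inequalities in (2.1), so that
$$\|x-S_0(x)\|=\frac{\Phi(x)^2}{\|\sum_ir_i(x)\|}=\frac{\Phi(x)}{\|\nabla\Phi(x)\|}\le\|x-S(x)\|\le d(x). \tag{2.2}$$
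We define the *modulus* and the *extrapolation modulus* of the family by
$$\sigma(\mathcal C)=\inf_{x\notin C}\frac{\|x-S(x)\|}{d(x)},\qquad \sigma_0(\mathcal C)=\inf_{x\notin C}\frac{\|x-S_0(x)\|}{d(x)}.$$
Thus $0\le\sigma_0(\mathcal C)\le\sigma(\mathcal C)\le1$.

The second algorithm keeps all earlier displacements. Its implementation is discussed in Section 4.

**Algorithm 2.2. Optimal weights with memory, for affine sets**
**Initialization:** $x^0\in\mathbb R^n$ is arbitrary, and $x^*$ denotes its projection onto $C$.
**Iterative Step:** Put $\mathcal L_k=\operatorname{span}\{r_i(x^j):i\le m,\ j\le k\}$, and let $x^{k+1}$ be the point of $x^0+\mathcal L_k$ nearest to $x^*$.

The following estimate is standard.

**Lemma 2.3.** *If $\sigma(\mathcal C)\ge\sigma$, then Algorithm 2.1 satisfies $d(x^k)\le(1-\sigma^2)^{k/2}d(x^0)$. The same holds for the iterates of $S_0$ if $\sigma_0(\mathcal C)\ge\sigma$.*

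**Proof.** The point $S(x)$ is the projection of $x$ onto a convex set containing $C$. Hence $\|S(x)-x^*\|^2\le\|x-x^*\|^2-\|x-S(x)\|^2$ for all $x^*\in C$. Take $x^*$ nearest to $x$. The argument for $S_0$ is identical. □

**Definition 2.4.** In one *round*, a method chooses points $q^1,\dots,q^m$ and receives $P_1(q^1),\dots,P_m(q^m)$.

* An *oracle method* chooses these points, and its output, as measurable functions of $x^0$, the earlier answers and a random seed. It may know $m$, $n$ and a lower bound on the modulus. Its memory and computation are unlimited.
* A *span method* chooses these points, and its output, in $x^0$ plus the span of the displacements $r_i(q^i)$ from earlier rounds. Its coefficients may depend on the whole family, and in particular on a solution.

**Remark 2.5.** Algorithm 2.1 is both an oracle method and a span method. The simultaneous algorithm of [17], started at the origin, is a span method with one round per cycle. So is any variant of it that has memory or plans its weights in advance.

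## 3. Optimality of the weights for general convex sets

### 3.1. A hard family

Fix integers $N\ge2$ and $p\ge1$, and numbers $s\in(0,1)$, $\delta\in(0,1/2]$ and $\varepsilon>0$. Put $c=\sqrt{1-s^2}$ and
$$\xi_l=sc^{l-1},\quad\beta_l=1\quad(l<N),\qquad \xi_N=c^{N-1},\quad\beta_N=s.$$
Then
$$\sum_{l>k}\xi_l^2=c^{2k}\quad(0\le k<N),\qquad \beta_l\xi_l=sc^{l-1}\quad(1\le l\le N). \tag{3.1}$$
We also need the constants
$$\theta_j=1-\frac{j\delta}N,\qquad R=\frac{2N}{\delta c^N},\qquad R_j=\Big(R^2-\sum_{l\le j}\xi_l^2\Big)^{1/2},\qquad \eta=\frac{\delta sc^N}{24N^{3/2}(R+1)}.$$
Note that $R-1/R\le R_j\le R$.

Let $a_1,\dots,a_N$ be orthonormal in $\mathbb R^D$, where $D>N$. For $z=(x,y)\in\mathbb R^D\times\mathbb R^D$ write $x_l=\langle a_l,x\rangle$ and $y_l=\langle a_l,y\rangle$. Let
$$V_j=\operatorname{span}\{(a_l,0),(0,a_l):l\le j\},$$
and let $Q_j$ be the orthogonal projector onto $V_j^\perp$. For $1\le j\le N$ define
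$$f_j(z)=\Big(s^2\sum_{l<j}(x_l-\xi_l)^2+\beta_j^2(x_j-\xi_j)^2+s^2(\|Q_jz\|-R_j)_+^2\Big)^{1/2},$$
$$F_j(z)=\theta_jf_j(z)-y_j-5\sum_{l<j}y_l.$$
Each $f_j$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. It is 1-Lipschitz because these functions are 1-Lipschitz and depend on mutually orthogonal parts of $z$. Thus $F_j$ is convex, 1-Lipschitz in $x$, and $6\sqrt N$-Lipschitz in $z$. Put
$$K_k=\{(z,\tau):\varepsilon F_j(z)\le\tau\ \text{ for all } j\le k\},\qquad K=K_N.$$
The set $K_k$ depends only on $a_1,\dots,a_k$.

Our family consists of $m=p+1$ sets in the space of points $X=(x,t)$, where $t=(t^1,\dots,t^p)$ and $t^i=(y^i,\tau^i)\in\mathbb R^D\times\mathbb R$:
$$C_i=\{X:(x,y^i,\tau^i)\in K\}\quad(i\le p),\qquad C_{p+1}=\{X:t=0\}. \tag{3.2}$$
Let $G=\{x:x_l=\xi_l\text{ for all }l,\ \|x\|\le R\}$. Every $f_j(\cdot,0)$ vanishes on $G$, and $f_N(x,0)=s\operatorname{dist}(x,G)$. Therefore $C=G\times\{0\}$ and $d(0)=1$.

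The idea is as follows. A single projection can cheaply change its private variable $t^i$. The terms in $y$ ensure that the change which repairs one constraint also repairs all later ones, so these remain hidden. The step $S$ must satisfy $p$ cuts at once, and changing all the private variables is expensive. It therefore has to be long. The next three lemmas make this precise.

**Lemma 3.1.** *With $L=\sqrt{1+36N\varepsilon^2}$, the family (3.2) satisfies*
$$\sigma(\mathcal C)\ge\frac{(1-\delta)s}{L\,\big(1+2/(\varepsilon\sqrt p)\big)}.$$

**Proof.** Fix $X=(x,t)$ and $i\le p$. The displacement $r_i(X)$ has components only in $x$ and $t^i$. Since $K$ satisfies Slater's condition, these components have the form $\sum_j\lambda_j(-\varepsilon g_j,1)$, where $\lambda_j\ge0$ and $g_j$ is a subgradient of $F_j$. The $x$-part of $g_j$ has norm at most one, and $\sum_j\lambda_j\le d_i(X)$. Hence
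$$\text{the $x$-part of $r_i(X)$ has norm at most }\varepsilon d_i(X). \tag{3.3}$$
The function $\varepsilon F_N(z)-\tau$ is $L$-Lipschitz and nonpositive on $K$. Evaluating it at $(x,0,0)$ gives
$$\varepsilon(1-\delta)s\operatorname{dist}(x,G)\le L\big(d_i(X)+\|t^i\|\big). \tag{3.4}$$

Write $S(X)=(\bar x,\bar t)$, $\Delta_x=\|\bar x-x\|$ and $\Delta_t=\|\bar t-t\|$. From $S(X)\in H_{p+1}(X)$ we get $\|t\|\le\Delta_t$. From $S(X)\in H_i(X)$ and (3.3) we get
$$d_i(X)\le\varepsilon\Delta_x+\|\bar t^i-t^i\|.$$
Insert this in (3.4), average over $i\le p$, and apply the Cauchy–Schwarz inequality. With $\mu=2/(\varepsilon\sqrt p)$, the result is
$$(1-\delta)s\operatorname{dist}(x,G)\le L(\Delta_x+\mu\Delta_t).$$
Since $d(X)^2=\operatorname{dist}(x,G)^2+\|t\|^2$, it follows that
$$(1-\delta)s\,d(X)\le L\sqrt{(\Delta_x+\mu\Delta_t)^2+\Delta_t^2}\le L(1+\mu)\|X-S(X)\|.\qquad\square$$

For $0\le k<N$, we call $z$ *$k$-generic* if
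$$\|(Q_k-Q_N)z\|\le\eta\|Q_Nz\|.$$
This property depends only on $Q_kz$ and is preserved when $Q_kz$ is scaled. Every point of $V_k$ is $k$-generic.

**Lemma 3.2.** *If $z$ is $k$-generic, then $F_j(z)\le F_{k+1}(z)$ for all $j>k+1$.*

**Proof.** Put $r=\|Q_Nz\|$ and $\tilde z=z-(Q_k-Q_N)z$, so that $\|z-\tilde z\|\le\eta r$. At $\tilde z$, the linear terms of all $F_j$ with $j>k$ coincide. Moreover, (3.1) gives
$$f_j(\tilde z)^2=s^2\Big(\sum_{l\le k}(x_l-\xi_l)^2+c^{2k}+(r-R_j)_+^2\Big),\qquad j>k.$$
Let $\phi=f_{k+1}(\tilde z)$. This formula shows that
$$f_j(\tilde z)\le\phi+s/R,\qquad \phi\ge sc^N,\qquad \phi\ge s(r-R).$$
The last two inequalities imply $s/R\le\delta\phi/(2N)$ and $r\le(R+1)\phi/(sc^N)$. For $j>k+1$ we obtain
$$F_j(\tilde z)-F_{k+1}(\tilde z)\le-\frac{\delta\phi}N+\frac sR\le-\frac{\delta\phi}{2N}.$$
Passing from $\tilde z$ to $z$ changes the left side by at most $12\sqrt N\,\eta r\le\delta\phi/(2N)$. □

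The next lemma is the main step. It applies to points arbitrarily far from $K$.

**Lemma 3.3.** *If $z$ is $k$-generic and $\tau\in\mathbb R$, then the projections of $(z,\tau)$ onto $K$ and onto $K_{k+1}$ coincide. If $z\in V_k$, this projection lies in $V_{k+1}\times\mathbb R$.*

**Proof.** Let $(\hat z,\hat\tau)$ be the projection onto $K_{k+1}$. The optimality conditions give
$$z-\hat z=\sum_{j\le k+1}\lambda_jg_j,\qquad\lambda_j\ge0,\quad g_j\in\partial F_j(\hat z). \tag{3.5}$$
On $\hat z+V_j^\perp$, the function $F_j$ is a nondecreasing function of $\|Q_j\cdot\|$, and it is constant where this norm is small. Consequently $Q_jg_j=\gamma_jQ_j\hat z$ for some $\gamma_j\ge0$. Put
$$\gamma=\sum_{j\le k}\lambda_j\gamma_j,\qquad\lambda=\frac{\lambda_{k+1}}{1+\gamma},\qquad v=-Q_kg_{k+1}.$$
Applying $Q_k$ to (3.5) yields
$$Q_k\hat z=\frac{Q_kz}{1+\gamma}+\lambda v. \tag{3.6}$$
Hence $z^\circ=\hat z-\lambda v$ is $k$-generic.

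We have $v=(0,a_{k+1})-\theta_{k+1}Q_kh$ for some $h\in\partial f_{k+1}(\hat z)$. Here $\|h\|\le1$, and $h\perp(0,a_{k+1})$ because $f_{k+1}$ does not depend on $y_{k+1}$. Thus
$$\|v\|\le\sqrt2,\qquad y_{k+1}(v)=1,\qquad\|Q_{k+1}v\|\le1.$$
Since $Q_{k+1}v=-\gamma_{k+1}Q_{k+1}\hat z$, equation (3.6) shows that both $Q_{k+1}\hat z$ and $Q_{k+1}v$ are multiples of $Q_{k+1}z$. In particular, $z\in V_k$ implies $\hat z\in V_{k+1}$. The genericity of $z$ also gives
$$\Big(\sum_{l>k+1}y_l(v)^2\Big)^{1/2}\le\eta\|Q_Nv\|\le\eta.$$

Let $j>k+1$. We can write $F_j-F_{k+1}=(\theta_jf_j-\theta_{k+1}f_{k+1})-\ell$, where
$$\ell=4y_{k+1}+5\sum_{k+1<l<j}y_l+y_j.$$
The function in parentheses is 2-Lipschitz, and $\ell(v)\ge4-5\sqrt N\eta\ge3$. By Lemma 3.2,
$$(F_j-F_{k+1})(\hat z)\le(F_j-F_{k+1})(z^\circ)+2\sqrt2\,\lambda-3\lambda\le0.$$
Therefore $\varepsilon F_j(\hat z)\le\hat\tau$ for all $j$, that is, $(\hat z,\hat\tau)\in K$. Since $K\subset K_{k+1}$, this point is also the projection onto $K$. □

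### 3.2. The minimax rate

**Proposition 3.4.** *Let $k=N-1$ and $D\ge2pN^2/(\delta\eta^2)$, and let $(a_1,\dots,a_N)$ be a uniformly random orthonormal system. Let $X$ be the output of a method that starts at the origin and uses $k$ rounds on the family (3.2).*

*(i) For a span method, $d(X)\ge c^k$.*

*(ii) For an oracle method, $d(X)\ge(1-\delta)c^k$ with probability at least $1-\delta$.*

**Proof.** (i) Let $W_j$ be the subspace of points with $(x,y^i)\in V_j$ for all $i\le p$. By Lemma 3.3, every $P_i$ maps $W_j$ into $W_{j+1}$; for $i=p+1$ this is immediate. By induction the output lies in $W_k$. Thus $x_N=0$ and $d(X)\ge\xi_N=c^k$.

(ii) Consider a modified run in which $K$ is replaced by $K_{j+1}$ during round $j+1$. The points chosen for that round depend only on the seed and on $a_1,\dots,a_j$. Let $z=(x,y^i)$ come from the point submitted to $C_i$, where $i\le p$. Conditionally on the seed and on $a_1,\dots,a_j$,
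$$\mathbb E\|(Q_j-Q_N)z\|^2=\frac{N-j}{D-j}\|Q_jz\|^2\le\frac ND\|Q_jz\|^2.$$
If $z$ is not $j$-generic, then $\|(Q_j-Q_N)z\|^2>\frac12\eta^2\|Q_jz\|^2$. By Markov's inequality, this has probability at most $2N/(D\eta^2)$. The same estimate applies, with $j=k$, to the point $(x,0)$ formed from the output.

There are $pk+1\le pN$ points to consider. Hence, with probability at least $1-\delta$, all of them are generic at their respective levels. On this event, Lemma 3.3 and induction over the rounds show that the modified run coincides with the true run.

If the output has $\|x\|\ge R+1$, then $d(X)\ge1$. Otherwise
$$d(X)\ge|\xi_N-x_N|\ge c^k-\eta(R+1)\ge(1-\delta)c^k.\qquad\square$$

**Theorem 3.5.** *Let $0<\sigma<1$, $\rho=\sqrt{1-\sigma^2}$, $k\ge1$ and $0<\alpha<1$. There exist $m$, $n$ and a random family of $m$ closed convex sets in $\mathbb R^n$, always satisfying $\sigma(\mathcal C)\ge\sigma$ and $d(0)=1$, with the following property. After $k$ rounds from the origin, the inequality*
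$$d(\text{output})\ge(1-\alpha)\rho^k$$
*holds for every span method, and it holds with probability at least $1-\alpha$ for every oracle method. Consequently,*
$$\inf_{\text{methods}}\ \sup_{\sigma(\mathcal C)\ge\sigma,\ x^0\notin C}\ \frac{\mathbb E\,d(\text{output})}{d(x^0)}=\rho^k,$$
*where the infimum is over oracle methods or span methods with $k$ rounds, and the supremum includes all $m$ and $n$. Algorithm 2.1 attains the infimum.*

**Proof.** Take $N=k+1$, and choose $s\in(\sigma,1)$ such that $c^k\ge(1-\alpha/2)\rho^k$. Next choose $\delta\le\alpha/2$ and $\varepsilon$ so small that $(1-\delta)s/L>\sigma$. Finally, choose $p$ so large that Lemma 3.1 gives $\sigma(\mathcal C)\ge\sigma$. Proposition 3.4 proves the first assertion.

Averaging over the random family shows that the supremum is at least $(1-\alpha)^2\rho^k$ for every method. Let $\alpha\to0$, and use Lemma 2.3 for the opposite inequality. □

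### 3.3. A given number of sets

The number of sets in Theorem 3.5 has to be large. The reason is the following error bound. Its proof adapts the maximization argument in Bang's solution of the plank problem [1].

**Theorem 3.6.** *Let $\sigma>0$. For every $x\in\mathbb R^n$,*
$$d(x)\le\frac{12}\sigma\sum_id_i(x)\quad\text{if }\sigma(\mathcal C)\ge\sigma, \tag{3.7}$$
$$d(x)\le\frac6\sigma\,\Phi(x)\quad\text{if }\sigma_0(\mathcal C)\ge\sigma. \tag{3.8}$$
*In particular, if $\sigma(\mathcal C)\ge\sigma$, the equally weighted step satisfies*
$$d\Big(\frac1m\sum_iP_i(x)\Big)^2\le\Big(1-\frac{\sigma^2}{144m^2}\Big)d(x)^2. \tag{3.9}$$

**Proof.** Put $\lambda_i=4d_i(x)$. The function
$$\Psi(q)=\sum_i\lambda_id_i(q)-\tfrac12\|q-x\|^2$$
tends to $-\infty$ at infinity, so it has a maximizer $q$. Let $u_i=-r_i(q)/d_i(q)$ if $d_i(q)>0$, and $u_i=0$ otherwise. Then $u_i\in\partial d_i(q)$. For every $h$, the inequality $\Psi(q+h)\le\Psi(q)$ reads
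$$\sum_i\lambda_i\big[d_i(q+h)-d_i(q)-\langle u_i,h\rangle\big]+\Big\langle\sum_i\lambda_iu_i-(q-x),h\Big\rangle\le\tfrac12\|h\|^2.$$
All the square brackets are nonnegative. Letting $h$ vary, we conclude that $q-x=\sum_i\lambda_iu_i$. Thus $\|q-x\|\le4\sum_id_i(x)$.

Suppose that $d_i(q)>0$. The choice $h=-\lambda_iu_i$ gives $\lambda_i(\lambda_i-d_i(q))\le\lambda_i^2/2$. Hence $d_i(q)\ge2d_i(x)$, which also holds when $\lambda_i=0$. By convexity,
$$\langle u_i,q-x\rangle\ge d_i(q)-d_i(x)\ge d_i(q)/2.$$
This says that $2x-q\in H_i(q)$. The same inclusion is trivial when $d_i(q)=0$. Therefore $\sigma d(q)\le\|q-S(q)\|\le2\|q-x\|$, and
$$d(x)\le\|q-x\|+d(q)\le\frac3\sigma\|q-x\|.$$
This proves (3.7).

For (3.8), let $x\notin C$, choose $i$ with $d_i(x)>0$, and put $q=x-2\Phi(x)r_i(x)/d_i(x)$. Then $\Phi(q)\ge d_i(q)\ge2\Phi(x)$. Since $\Phi$ is convex,
$$2\Phi(x)\|\nabla\Phi(q)\|\ge\Phi(q)-\Phi(x)\ge\Phi(q)/2.$$
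By (2.2), $\sigma d(q)\le4\Phi(x)$. Together with $\|q-x\|=2\Phi(x)$, this gives (3.8).

Finally, the equally weighted step decreases $d(x)^2$ by at least $\Phi(x)^2/m\ge(\sum_id_i(x))^2/m^2$. Now (3.7) yields (3.9). □

Since $\|x-S(x)\|\ge\max_id_i(x)$, the theorem also shows that the modulus is positive exactly when the family is linearly regular in the sense of [3].

Let $k^*(m,\sigma)$ be the least $k\ge1$ with the following property. In every dimension, some oracle method with $k$ rounds halves the distance to $C$ with probability at least $1/2$, for every starting point and every family of $m$ sets with $\sigma(\mathcal C)\ge\sigma$. Define $k_0^*(m,\sigma)$ in the same way, using $\sigma_0(\mathcal C)$.

**Theorem 3.7.** *There are absolute constants $c_1,c_2>0$ such that, for $m\ge2$ and $0<\sigma<1$,*
$$c_1\min\Big\{\frac1{\sigma^2},\frac{\sqrt m}\sigma\Big\}\le k_0^*(m,\sigma)\le c_2\min\Big\{\frac1{\sigma^2},\frac{\sqrt m}\sigma\Big\},$$
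$$k_0^*(m,\sigma)\le k^*(m,\sigma)\le c_2\min\Big\{\frac1{\sigma^2},\frac m\sigma\Big\}.$$
*In particular, $k^*(m,\sigma)$ has order $\sigma^{-2}$ whenever $m\ge\sigma^{-2}$.*

**Proof.** The inequality $k_0^*\le k^*$ follows from $\sigma_0(\mathcal C)\le\sigma(\mathcal C)$. Lemma 2.3 bounds both numbers by $\lceil\sigma^{-2}\ln4\rceil$.

We next use Nesterov's acceleration in the form of [4, Theorem 4.4]. If $g$ is convex, has a 1-Lipschitz gradient and has a minimizer $x^*$, then $k$ gradient evaluations produce $x^k$ with
$$g(x^k)-g(x^*)\le2\|x^0-x^*\|^2/(k+1)^2.$$
For $g=\Phi^2/(2m)$, each gradient costs one round, and we get $\Phi(x^k)\le2\sqrt m\,d(x^0)/(k+1)$. By (3.8), $k_0^*\le\lceil24\sqrt m/\sigma\rceil$. By (3.7), $k^*\le\lceil48m/\sigma\rceil$.

For the lower bound, let $k=k_0^*(m,\sigma)$ and use the family (3.2) with
$$N=k+1,\quad p=\min\{N,m-1\},\quad s^2=\frac1{2N},\quad\delta=\frac14,\quad\varepsilon=\frac1{6\sqrt N}.$$
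If necessary, add copies of the whole space to obtain $m$ sets. We have $c^{2k}\ge1/2$, so $(1-\delta)c^k>1/2$. By Proposition 3.4, an oracle method with $k$ rounds halves the distance with probability at most $1/4$.

It remains to estimate $\sigma_0(\mathcal C)$. Since $\|t\|=d_{p+1}(X)$, the average of $d_i(X)+\|t^i\|$ over $i\le p$ is at most $\sqrt{2/p}\,\Phi(X)$. Hence (3.4) gives $\operatorname{dist}(x,G)\le23N\Phi(X)/\sqrt p$, and so
$$d(X)\le24N\Phi(X)/\sqrt p.$$
By (3.3), the $x$-part of $\sum_ir_i(X)$ has norm at most $\varepsilon\sqrt p\,\Phi(X)\le\Phi(X)/6$. Its $t$-part has norm at most $\sqrt2\,\Phi(X)$. Thus $\|\sum_ir_i(X)\|\le\frac32\Phi(X)$, and (2.2) gives
$$\sigma_0(\mathcal C)\ge\frac{\sqrt p}{36N}.$$
By the definition of $k$, the right side must be smaller than $\sigma$. Therefore
$$2k\ge N>\min\Big\{\frac1{(36\sigma)^2},\frac{\sqrt{m-1}}{36\sigma}\Big\}.\qquad\square$$

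## 4. Implementation and results for the LFP

### 4.1. Linear equations

Let the $C_i$ be affine, for example the solution sets of the row blocks of a consistent system $Ax=b$. Let $M_i$ be the orthogonal projector onto the normal space of $C_i$, and let $U$ be the sum of these normal spaces. Then $r_i(x)=-M_i(x-x^*)$, and $d(x^*+e)=\|e\|$ for $e\in U$.

Since $\langle r_i(x),x^*-x\rangle=d_i(x)^2$, the iterate $x^{k+1}$ of Algorithm 2.2 is the unique point of $x^0+\mathcal L_k$ satisfying
$$\langle r_i(x^j),x^{k+1}-x^j\rangle=d_i(x^j)^2,\qquad i\le m,\ j\le k.$$
As in [17], the solution drops out of the computation. The resulting scheme is the multipreconditioned conjugate gradient method of [5], with the $M_i$ as preconditioners. It uses one round per step.

In the next theorem the good weights may change from point to point. For general variable preconditioners, an assumption of this kind gives no acceleration [14]. Here every iterate supplies a direction for every $M_i$, and this is enough.

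**Theorem 4.1.** *Let the sets be affine, let $0<\rho<1$, and suppose that*
$$\min_{w\in\mathbb R^m}\Big\|e-\sum_iw_iM_ie\Big\|\le\rho\|e\|\qquad\text{for all }e\in U. \tag{4.1}$$
*This holds, in particular, if $\sigma(\mathcal C)\ge\sqrt{1-\rho^2}$. Then Algorithm 2.2 satisfies $d(x^k)\le d(x^0)/T_k(1/\rho)$.*

**Proof.** The sufficient condition follows from Lemma 2.3. Put $e_j=x^j-x^*\in U$, and assume $k\ge1$ and $e_k\ne0$. For $l>j$ we have $e_l\perp\mathcal L_j$. Since $M_i$ is symmetric,
$$\langle M_ie_j,e_l\rangle=0\qquad(j\ne l). \tag{4.2}$$
The same orthogonality shows that the vectors $\Delta_j=e_j-e_{j+1}$ for $j<k$, together with $\Delta_k=e_k$, are mutually orthogonal. They are nonzero by (4.1). Thus $e_0,\dots,e_k$ is a basis of its span $E$. The dual basis is
$$u_j=\frac{\Delta_j}{\|\Delta_j\|^2}-\frac{\Delta_{j-1}}{\|\Delta_{j-1}\|^2},$$
where the second term is omitted for $j=0$. Note that $u_j\perp u_l$ when $|j-l|\ge2$.

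Let $E_0$ and $E_1$ be spanned by the $e_j$ with even and odd indices, respectively. For $e\in E_0$ and $e'\in E_1$, equation (4.2) gives $\langle e,e'\rangle=\langle e-\sum_iw_iM_ie,e'\rangle$ for every $w$. By (4.1),
$$|\langle e,e'\rangle|\le\rho\|e\|\|e'\|.$$
Hence the bijection $B:E_0\times E_1\to E$, $B(e,e')=e+e'$, has squared singular values in $[1-\rho,1+\rho]$.

Let $\Pi_0,\Pi_1$ be the orthogonal projectors of $E$ onto $E_0,E_1$. Since $BB^*=\Pi_0+\Pi_1$, the operator $M=2I-\Pi_0-\Pi_1$ has its spectrum in the same interval. The orthogonal complement of $E_0$ in $E$ has the odd $u_j$ as an orthogonal basis, and that of $E_1$ has the even $u_j$. Therefore
$$M=\sum_{j=0}^k\frac{u_ju_j^T}{\|u_j\|^2}.$$
It follows that $M^le_0\in\operatorname{span}\{u_0,\dots,u_{l-1}\}$ for $1\le l\le k$. These vectors are orthogonal to $e_k$. The polynomial $\pi(\lambda)=T_k((1-\lambda)/\rho)/T_k(1/\rho)$ has degree $k$ and satisfies $\pi(0)=1$, so
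$$\|e_k\|^2=\langle e_0,e_k\rangle=\langle\pi(M)e_0,e_k\rangle\le\frac{\|e_0\|\|e_k\|}{T_k(1/\rho)}.\qquad\square$$

The bound is sharp for span methods. This is a version for two subspaces of the classical sharpness result for conjugate gradients [11].

**Proposition 4.2.** *For $0<\rho<1$ and $k\ge1$, there are two affine sets in $\mathbb R^{k+1}$ with $\sigma(\mathcal C)\ge\sqrt{1-\rho^2}$ and $d(0)>0$ on which every span method with $k$ rounds, started at the origin, has error at least $d(0)/T_k(1/\rho)$.*

**Proof.** Let $\mathcal P$ be the transition matrix of the simple random walk on the path $0,\dots,k$, and let $\mathcal D$ be its degree matrix. The matrix $J=\mathcal D^{1/2}\mathcal P\mathcal D^{-1/2}$ is symmetric and tridiagonal, with zero diagonal and norm one. Choose a basis $u_0,\dots,u_k$ with Gram matrix $I-\rho J$. Its dual basis $v_0,\dots,v_k$ has Gram matrix $\Gamma=(I-\rho J)^{-1}$.

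Define $C_1$ and $C_2$ by the equations $\langle u_j,x-v_0\rangle=0$ for even and odd $j$, respectively. Then $M=M_1+M_2=\sum_ju_ju_j^T$ satisfies $\|M-I\|\le\rho$. Hence
$$2\langle Me,e\rangle\ge\|Me\|^2+(1-\rho^2)\|e\|^2\ge2\sqrt{1-\rho^2}\,\|Me\|\|e\|,$$
and (2.2) gives $\sigma(\mathcal C)\ge\sqrt{1-\rho^2}$.

After $k$ rounds, the output of a span method lies in $\operatorname{span}\{u_0,\dots,u_{k-1}\}=v_k^\perp$. By symmetry $\Gamma_{kk}=\Gamma_{00}$, so the relative error is at least $\Gamma_{k0}/\Gamma_{00}$. The vector $h_j=T_{k-j}(1/\rho)$ satisfies $((I-\rho\mathcal P)h)_j=0$ for $j\ge1$. Thus column $0$ of $\Gamma$ is proportional to $\mathcal D^{1/2}h$, and $\Gamma_{k0}/\Gamma_{00}=1/T_k(1/\rho)$. □

### 4.2. Linear inequalities

The factor $m^2$ in (3.9) cannot be improved, even by choosing the convex weights freely at every step. The example uses equally spaced directions in the plane, as in [15].

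**Proposition 4.3.** *Let $m\ge4$ be even and $0<\varepsilon\le1/m$. There are $m$ halfspaces in $\mathbb R^3$ with $\sigma(\mathcal C)\ge m\varepsilon/9$, and a point $x^0$, such that every iteration $x^{j+1}=\sum_iw_i^jP_i(x^j)$ with convex weights needs at least $1/(4\varepsilon^2)$ steps to halve the distance to $C$.*

**Proof.** Let $a_1,\dots,a_m$ be equally spaced unit vectors in $\mathbb R^2$, and put
$$C_i=\{(u,t)\in\mI'll restate the set and complete the proof:
$$C_i=\{(u,t)\in\mathbb R^2\times\mathbb R:\langle a_i,u\rangle+\varepsilon t\le0\}.$$
Fix $x=(u,t)\notin C$ and write $\psi=\|x-S(x)\|$. The number $\nu=\max_i\langle a_i,u\rangle$ satisfies $\nu\ge\|u\|/\sqrt2$, and $\psi\ge\max_id_i(x)\ge(\nu+\varepsilon t)/\sqrt2$.

If $t\le0$, multiplying $u$ by $\varepsilon|t|/\nu$ gives a feasible point. Hence $d(x)\le\sqrt2(\nu+\varepsilon t)\le2\psi$.

If $t>0$, then $\|u\|\le2\psi$. When two opposite constraints are violated at $x$, the last coordinate of $S(x)$ is nonpositive, so $t\le\psi$. Otherwise
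$$\varepsilon t\le\min_i|\langle a_i,u\rangle|\le\pi\|u\|/m.$$
In both cases $d(x)\le\|u\|+t\le9\psi/(m\varepsilon)$. This proves the bound on the modulus.

Take $x^0=(0,1)$. Then $d(x^0)=1$ and $d_i(x^0)\le\varepsilon$. Applying (2.1) to $P_i(x^0)$ gives, for every $x$,
$$\|P_i(x)-x^0\|^2\le\|x-x^0\|^2+2d_i(x)d_i(x^0)-d_i(x)^2\le\|x-x^0\|^2+\varepsilon^2.$$
By convexity, $\|x^j-x^0\|^2\le j\varepsilon^2$. Halving the distance requires $\|x^j-x^0\|\ge1/2$. □

## 5. Conclusions

On consistent problems with modulus at least $\sigma$, the computable memoryless weights have exactly the best worst-case error after any number of rounds, when the dimension and the number of sets are unrestricted. Memory, randomization and knowledge of a solution in choosing the weights do not improve it. For affine sets, memory gives the full Chebyshev acceleration.

The lower bounds count parallel rounds; we make no claim of optimality for the total number of projections in a sequential method. For a given number of sets, Theorem 3.7 determines the number of rounds up to constants in terms of the extrapolation modulus. In terms of $\sigma(\mathcal C)$ it leaves a gap of at most $\sqrt m$ when $m<\sigma^{-2}$, which remains open.
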